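\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs,tabularx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\OPT}{OPT}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\title{\bf Strong FEF1 and FEFx Need Exponentially Many\\ Optimization Queries under Hereditary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether fair division under constraints is harder than optimizing for one agent at a time. Each agent has a downward-closed family of feasible bundles, accessed through oracles, and the goods that nobody receives form a charity. For additive valuations, exact optimization oracles are known to yield feasible envy-freeness up to one good (FEF1) in polynomial time, while the known hardness of the stronger notions, strong FEF1 and FEFx, comes from the hardness of optimization itself. We show that there is a second obstacle. For two agents with additive valuations and $m$ goods, computing a strong FEF1 allocation takes $2^{\Omega(m)}$ queries, even for randomized algorithms that may maximize arbitrary linear functions over each family exactly. For FEFx, the same holds when the two valuations are identical. We also determine what is lost in passing from one agent to many: for additive valuations and every constant $k\ge1$, oracles that optimize up to $k$ goods yield FEF$(k+1)$ with polynomially many queries, whereas FEF$k$ takes exponentially many already for two agents. Finally, if the agents share a monotone valuation and their families are nested, we compute an FEFx allocation with polynomially many exact queries. Our lower bounds are in the oracle model and do not settle the case of matroids.
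\end{abstract}

\section{Introduction}

When indivisible goods are divided, an agent often cannot use an arbitrary bundle. A courier can accept only deliveries that fit into one route, and a laboratory can take only instruments that it is able to house together. Restrictions of this kind are \emph{hereditary}: giving up a good never makes a bundle infeasible. They include budgets, matroids, and conflicts between goods. Since it may be impossible to place every good, the leftover goods are collected in a \emph{charity}, and each agent compares her bundle with the subsets of the other bundles, and of the charity, that she could use herself \citep{wu2021,barman2023gap}.

Three relaxations of envy-freeness have been studied in this model. \emph{FEF1} allows one good to be discarded from each feasible subset under comparison \citep{wu2021}. \emph{Strong FEF1} requires the good to be discarded from the other bundle before the subset is chosen \citep{dror2023,lim2026}. \emph{FEFx} requires that any good will do \citep{barman2023gap}. Each notion implies the previous one, and all three can always be satisfied.

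The general algorithms for these notions have a common form. They treat an agent's constraints as a black box that returns a most valuable, or nearly most valuable, feasible subset of a given set. In this way, \citet{barman2023gap} computed FEFx allocations in pseudo-polynomial time, \citet{hu2026} computed FEF1 allocations in polynomial time under budget constraints, and \citet{lim2026} extended the latter result to all hereditary constraints with a sufficiently accurate black box. The hardness results in these three papers also have a common form: they force some agent to solve a hard optimization problem over her own feasible bundles. In particular, computing a strong FEF1 or FEFx allocation is NP-hard because it contains the knapsack problem.

This suggests that fair division under constraints may be exactly as hard as optimization for a single agent. \citet{lim2026} asked for a characterization of the hereditary constraints that admit efficient FEF1 algorithms, and the obvious candidate is that the problem is easy for many agents whenever it is easy for one. Likewise, one may hope that strong FEF1 and FEFx become tractable once every agent can optimize exactly. A general algorithm of that kind would compute FEFx allocations under matroid constraints, which is an open problem of \citet{barman2023gap}.

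We show that both statements are false in the oracle model, already for two agents with additive valuations. The interaction between two agents can cost exponentially many queries even though each agent's own problem is solved by one. We also identify a relaxation, and a class of instances, for which the interaction costs only polynomially many.

\subsection{Our Results}

Throughout, there are $n$ agents and $m$ goods, the constraints are hereditary, and valuations are additive unless we say otherwise. We write FEF$k$ and strong FEF$k$ for the versions in which $k$ goods may be discarded. The definitions appear in Section~\ref{sec:prelim}.

In Section~\ref{sec:lower}, we prove our main result. For every constant $k\ge1$, a randomized algorithm needs $2^{\Omega(m)}$ queries to find a strong FEF$k$ allocation for two agents (Theorem~\ref{thm:main}). The algorithm knows the valuations, and it may maximize \emph{any} linear function over either agent's feasible bundles exactly. The bound persists if only FEF$k$ is required between the agents. For FEFx, it holds even if the agents have the same valuation (Theorem~\ref{thm:fefx}). In the oracle model, the pseudo-polynomial running time of \citet{barman2023gap} is therefore unavoidable, and the gap between FEF1 and strong FEF1 found by \citet{lim2026} remains when optimization is free.

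The proof hides a long path of bundles, along which the agents take turns improving, and forces every fair allocation to lie at its end. The difficulty is that an optimization oracle returns a \emph{global} optimum, which would normally be the end of the path. We add decoy bundles that, with high probability, outweigh the unexplored part of the path under whatever linear function is queried. We then arrange that no fair allocation uses a decoy.

In Section~\ref{sec:onegood}, we compare one agent with many. An oracle that optimizes up to $k$ goods solves the FEF$k$ problem for one agent. We show that such oracles give FEF$(k+1)$ for any number of agents with $O(n^2m^3)$ queries (Theorem~\ref{thm:plusone}). The additional good is necessary: for constant $k\ge1$, FEF$k$ takes $2^{\Omega(m)}$ queries for two agents (Theorem~\ref{thm:tight}). For classes of constraints that allow goods to be duplicated, the upper bound answers the characterization question of \citet{lim2026} up to one good (Corollary~\ref{cor:char}), and the lower bound shows that no black-box reduction does better.

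In Section~\ref{sec:nested}, we show that the lower bound for identical valuations depends on the two families being incomparable. If the agents share a valuation, which need only be monotone, and their families are nested, then $O(nm)$ exact optimization queries and $O(nm^2)$ value queries yield an FEFx allocation (Theorem~\ref{thm:nested}). This covers identical valuations with unequal budgets. Without constraints, it gives EFX with an unenvied charity for identical monotone valuations, although complete EFX allocations take exponentially many value queries in that setting \citep{plaut2020}.

Table~\ref{tab:results} collects these results.

\begin{table}[t]
\caption{Numbers of queries under hereditary constraints. Valuations are additive except in the last row, where they need only be monotone. The lower bounds hold for two agents, constant $k\ge1$, randomized algorithms, and linear optimization oracles.}
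\label{tab:results}
\begin{center}\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}l X l l@{}}
\toprule
Oracle & Notion & Queries & Reference\\
\midrule
Exact & FEF1 & $O(n^2m^2)$ & \citet{lim2026}\\
Exact & Strong FEF$k$ & $2^{\Omega(m)}$ & Theorem~\ref{thm:main}\\
Exact & FEFx, identical valuations & $2^{\Omega(m)}$ & Theorem~\ref{thm:fefx}\\
Up to $k$ goods & FEF$(k+1)$ & $O(n^2m^3)$ & Theorem~\ref{thm:plusone}\\
Up to $k$ goods & FEF$k$ & $2^{\Omega(m)}$ & Theorem~\ref{thm:tight}\\
Exact & FEFx, identical valuations, nested families & $O(nm^2)$ & Theorem~\ref{thm:nested}\\
\bottomrule
\end{tabularx}
\end{center}
\end{table}

\subsection{Related Work}

The closest work is that of \citet{lim2026}, whose oracle model we strengthen. Their Theorem~4.7 is an exponential query lower bound for one agent and an inaccurate oracle. It plants feasible bundles that the oracle is allowed to overlook, an idea that we reuse for Theorem~\ref{thm:tight}. With an exact oracle, one agent needs only one query, so Theorems~\ref{thm:main} and~\ref{thm:fefx} require a different source of hardness. Theorem~\ref{thm:plusone} combines the minimal envied subsets of \citet{chaudhury2021} with a lemma on sums of consecutive values that appears in both \citet{lim2026} and \citet{hu2026}. \citet{hu2026} also gave polynomial-time algorithms for versions of FEFx under budget constraints, when values are proportional to sizes or each agent has a bounded number of distinct values.

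Without constraints, \citet{plaut2020} reduced local search on Kneser graphs to finding a complete EFX allocation for two identical submodular agents, and \citet{goldberg2023} proved that problem PLS-complete. Our path, in which consecutive bundles are disjoint, resembles a walk in a Kneser graph. Those results, however, rely on non-additive valuations and on allocating every good. Theorem~\ref{thm:nested} shows that their instances become easy once an unenvied charity is allowed. For identical monotone valuations, \citet{barman2023chores} noted a pseudo-polynomial algorithm for EFX. Hiding a random path is a standard way to prove lower bounds for local search \citep{aldous1983,aaronson2006}, and restoring EFX by deleting goods from bundles goes back to \citet{caragiannis2019}.

\section{Preliminaries}
\label{sec:prelim}

The agents are $1,\dots,n$, and $M$ is a set of $m$ goods. We write $[z]=\{1,\dots,z\}$ and $S-g=S\setminus\{g\}$. Agent $i$ has a valuation $v_i$, which is nonnegative and additive except in Section~\ref{sec:nested}. She also has a nonempty family $\F_i\subseteq2^M$ of \emph{feasible} bundles that is closed under taking subsets. An \emph{allocation} consists of disjoint bundles $A_i\in\F_i$. Its \emph{charity} is $C=M\setminus\bigcup_iA_i$, and the utility of agent $i$ is $u_i=v_i(A_i)$. The \emph{targets} of agent $i$ are $C$ and the bundles of the other agents.

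For a nonnegative additive function $w$ and an integer $k\ge0$, let $w^{-k}(T)$ be the weight of $T$ after its $k$ heaviest goods are deleted; this is $0$ if $|T|\le k$. Define
\[
\OPT_i^k(D)=\max\{v_i^{-k}(T): T\subseteq D,\ T\in\F_i\},\qquad \OPT_i(D)=\OPT_i^0(D).
\]
These quantities are monotone in $D$.

\begin{definition}
Let $D$ be a target of agent $i$, let $k\ge1$, and let $\gamma\in[0,1]$. Towards $D$, the agent satisfies
\begin{itemize}
\item \emph{FEF$k$} if $u_i\ge\OPT_i^k(D)$;
\item \emph{strong FEF$k$} if $u_i\ge\OPT_i(D\setminus X)$ for some $X\subseteq D$ with $|X|\le k$;
\item \emph{$\gamma$-FEFx} if $u_i\ge\gamma\cdot\OPT_i(D-g)$ for all $g\in D$. FEFx is the case $\gamma=1$.
\end{itemize}
An allocation satisfies a notion if every agent satisfies it towards all her targets. It satisfies the notion \emph{between agents} if this holds for all targets other than $C$.
\end{definition}

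FEFx implies strong FEF1, and strong FEF$k$ implies FEF$k$. An FEFx allocation exists for all hereditary families \citep[Corollary~5.3]{lim2026}, so all the search problems below have solutions.

We use three kinds of oracles for $\F_i$. A \emph{membership oracle} tells whether a given set is feasible. An \emph{optimization oracle up to $k$ goods} maps each $D\subseteq M$ to a feasible set $K_i(D)\subseteq D$ with $v_i(K_i(D))\ge\OPT_i^k(D)$. A \emph{linear optimization oracle up to $k$ goods} maps each weight vector $w\in\mathbb{R}_{\ge0}^M$ to a feasible set $S$ such that $w(S)\ge w^{-k}(T)$ for all $T\in\F_i$. For $k=0$, we call these oracles \emph{exact}. An algorithm must work for all oracles that meet the specification.

A linear optimization oracle provides an optimization oracle: use the weights $v_i$ on $D$ and $0$ elsewhere, and intersect the answer with $D$. An exact one also decides whether $S$ is feasible, by using the indicator vector of $S$. Our algorithms use only optimization oracles, whereas our lower bounds allow linear optimization and membership queries.

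\section{Limits of Exact Optimization}
\label{sec:lower}

This section is devoted to the following two theorems. Both extend to more agents, by adding agents for whom only the empty bundle is feasible.

\begin{theorem}
\label{thm:main}
Let $k\ge1$ be a constant. For arbitrarily large $m$, there are additive valuations $v_1,v_2$ on $m$ goods with the following property. Suppose that a randomized algorithm accesses arbitrary hereditary families $\F_1,\F_2$ through membership oracles and exact linear optimization oracles, and that with probability at least $2/3$ it returns an allocation that is FEF$k$ between agents and strong FEF$k$ towards the charity. Then it makes $2^{\Omega(m)}$ queries on some instance.
\end{theorem}

\begin{theorem}
\label{thm:fefx}
In the same model, computing an FEFx allocation with probability at least $2/3$ takes $2^{\Omega(m)}$ queries for two agents with identical additive valuations. More precisely, for arbitrarily large $m$ and some $\eta=2^{-\Theta(m)}$, computing a $(1-\eta)$-FEFx allocation for such agents takes $\Omega(1/(\eta m))$ queries.
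\end{theorem}

Each of the two requirements in Theorem~\ref{thm:main} is easy on its own. FEF1 is computed by \citet{lim2026}, and if the agents successively take their best remaining bundles, nobody envies the charity. For two agents and $\eta\le1/m$, Theorem~3.1 of \citet{lim2026} gives $(1-\eta)$-FEFx with $O(m/\eta)$ queries. Theorem~\ref{thm:fefx} shows that this linear dependence on $1/\eta$ cannot be improved in general.

\subsection{The Construction}
\label{sec:construction}

Each agent will have three kinds of bundles. \emph{Path bundles} lie in hidden regions $R_1,R_2,\dots,R_L$, belong to the two agents alternately, and increase in value. Any three consecutive regions are disjoint, while more distant regions overlap. \emph{Decoy bundles} are public, and they overlap each other and all regions. Finally, each agent has a public \emph{fallback bundle}. A decoy can compete with its holder's fallback only if it is supplemented by \emph{gate} goods, which are part of the other agent's fallback. Taking these gates makes the other agent so poor that she envies the decoy.

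\paragraph{Goods.}
Let $s\ge48k$ be a multiple of $4$, and set
\[
a=32s,\qquad b=6048a,\qquad \ell=b-s,\qquad \rho=\ell-35k,\qquad L=2^{s/4}.
\]
The set $M$ is the disjoint union of the following sets.
\begin{itemize}
\item A set $U$ of $4b$ goods, divided into $b$ \emph{blocks} of four goods. The blocks are grouped into $2016$ \emph{cells} of $3a$ blocks, one cell for each edge of the complete graph on $64$ vertices.
\item Three sets $G_0,G_1,G_2$ of $21k$ \emph{gates} each.
\item Two sets $O_1,O_2$ of $2\rho$ goods each.
\item For each $p\in\{0,1,\dots,s/4\}$, a set of $k+3$ \emph{counter goods} of \emph{digit} $p$.
\end{itemize}
For constant $k$, we have $m=\Theta(s)$. A \emph{counter} is a set of counter goods with distinct digits. Its \emph{level} is the sum of $2^p$ over its digits, so the possible levels are $0,1,\dots,2L-1$.

\paragraph{Decoys.}
To form a \emph{core}, choose one of the $64$ vertices, choose $2a$ blocks in each of the $63$ cells incident to it, and take all goods in the chosen blocks. A core thus consists of $126a$ blocks and has $504a=b/12$ goods. A \emph{decoy} is a set of $\ell$ goods of $U$ that contains a core.

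\paragraph{Regions.}
A \emph{region} contains exactly one good of each block. Fix two disjoint regions $R_0$ and $R_1$. For $t=2,\dots,L$, the region $R_t$ takes from each block one of the two goods outside $R_{t-1}\cup R_{t-2}$, uniformly and independently at random.

\paragraph{Feasible bundles.}
Whenever $i$ denotes one agent in this section, $j$ denotes the other. The family $\F_i$ consists of all subsets of the following sets.
\begin{itemize}
\item \emph{Fallback bundles}: $\rho$ goods of $O_i$, together with all of $G_j$.
\item \emph{Decoy bundles}: a decoy, $10k$ gates of $G_i$, and any counter.
\item \emph{Path bundles of step $t$}, for each $t\in[L]$ with $t\equiv i\pmod 2$: any $\ell$ goods of $R_t$, $10k$ gates, and a counter of level at most $t$. The gates come from $G_0$ if $t=1$, and from $G_i$ otherwise.
\end{itemize}
Note that every subset of a decoy is feasible for both agents. We call the sequence of regions \emph{separated} if $|R_t\cap R_{t'}|\ge b/16$ whenever $1\le t'\le t-3$.

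\begin{lemma}
\label{lem:random}
Let $4\le t\le L$, condition on $R_0,\dots,R_{t-3}$, and fix $B\subseteq U$. Then $|R_t\cap B|<|B|/16$ with probability at most $e^{-|B|/64}$. Consequently, the regions are separated with probability at least $1-L^2e^{-b/64}$.
\end{lemma}

\begin{proof}
Whatever the past, a given good enters the next region with probability at most $1/2$. So each good lies outside $R_{t-2}\cup R_{t-1}$ with probability at least $1/4$, and it then enters $R_t$ with probability $1/2$. Since the blocks evolve independently, $|R_t\cap B|$ is a sum of independent indicators, one per block, with mean $\mu\ge|B|/8$. By the Chernoff bound, it is at most $\mu/2$ with probability at most $e^{-\mu/8}$. For the second claim, take $B=R_{t'}$ and apply a union bound.
\end{proof}

\subsection{The Structure of Fair Allocations}

Given an allocation, fix for each agent one of the listed bundles that contains $A_i$. We accordingly say that she has \emph{fallback type}, \emph{decoy type}, or \emph{path type} with some step. For $t\in[L-1]$, the allocation is \emph{at position $t$} if the agents have path types with steps $t$ and $t+1$, and each holds at least $\ell-47k$ goods of $U$. The first two lemmas do not involve the valuations.

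\begin{lemma}
\label{lem:overlap}
Suppose that the regions are separated and that each agent holds at least $\ell-47k$ goods of $U$. Then the allocation is at some position.
\end{lemma}

\begin{proof}
Neither agent has fallback type. An agent of decoy type holds all but at most $47k$ goods of a core. An agent of path type holds all but at most $s+47k\le2s$ goods of her region. As the bundles are disjoint, these two cores or regions share at most $4s$ goods.

Any two cores use a common cell, in which each contains $2a$ of the $3a$ blocks, so they share at least $4a$ goods. A core and a region share $126a$ goods. Regions whose steps differ by at least three share at least $b/16$ goods. All these numbers exceed $4s$. Hence both agents have path type, and their steps differ by at most two. The steps have different parities, so they are consecutive.
\end{proof}

\begin{lemma}
\label{lem:charity}
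In every allocation, the following statements hold.
\begin{enumerate}
\item[(i)] The charity contains $\rho$ goods of $O_i$ for each agent $i$.
\item[(ii)] If some agent has fallback type and no agent has decoy type, then the charity contains a path bundle of an agent of fallback type.
\item[(iii)] If $i$ has decoy type and $j$ has fallback type, then the charity contains a fallback bundle of $i$.
\item[(iv)] If the allocation is at position $t\le L-2$ and $i$ is the agent with step $t$, then the charity contains $R_{t+2}$, at least $11k$ gates of $G_i$, and at least $k+1$ counter goods of each digit.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), agent $i$ holds at most $\rho$ goods of $O_i$, and $j$ holds none.

For (ii), if both agents have fallback type, then $U\cup G_0\subseteq C$, so $C$ contains a path bundle of step $1$ with an empty counter. Otherwise, let $i$ have path type with step $t$, let $j$ have fallback type, and choose $t'\in\{t-1,t+1\}\cap[L]$. Then $R_{t'}\subseteq C$. Agent $j$ holds gates only from $G_i$, and agent $i$ only from the set used by step $t$. Step $t'$ uses a set of gates different from both, so $C$ contains a path bundle of step $t'$, which belongs to $j$.

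For (iii), both agents hold gates only from $G_i$. Thus $G_j\subseteq C$, and we apply (i).

For (iv), $R_{t+2}$ is disjoint from $R_t\cup R_{t+1}$. Agent $i$ holds at most $10k$ gates of $G_i$, and $j$ holds none. Each agent holds at most one counter good of each digit.
\end{proof}

We now specify the valuations for Theorem~\ref{thm:main}. Agent $i$ values each gate of $G_j$ at $2$, each counter good of digit $p$ at $2^p/(2L)$, and every other good at $1$. A counter of level $t$ is then worth $t/(2L)<1$. To its owner, a fallback bundle is worth $\rho+42k=\ell+7k$, and a path bundle is worth at least $\ell+10k$. No good is worth more than $2$, so every FEF$k$ allocation satisfies
\begin{equation}
\label{eq:coarse}
u_i\ge v_i(T)-2k\quad\text{for each agent $i$ and each $T\in\F_i$ contained in a target of $i$.}
\end{equation}

\begin{lemma}
\label{lem:position}
For these valuations and separated regions, every allocation satisfying~\eqref{eq:coarse} is at some position.
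\end{lemma}

\begin{proof}
We first exclude the fallback type. An agent of this type has utility at most $\ell+7k$. If Lemma~\ref{lem:charity}(ii) applies, then~\eqref{eq:coarse} gives such an agent utility at least $\ell+8k$, which is impossible.

In the remaining case, $i$ has decoy type and $j$ has fallback type. Let $A_i$ contain $x\le\ell$ goods of $U$ and $y$ gates. Lemma~\ref{lem:charity}(iii) and~\eqref{eq:coarse} give $x+y+1>u_i\ge\ell+5k$. Hence $x+y\ge\ell+5k$, and in particular $y\ge5k$. These $y$ gates are missing from the fallback of $j$, so
\[
u_j\le\ell+7k-2y\le x+2k-y\le x-3k.
\]
But $A_i\cap U$ is feasible for $j$ and worth $x$ to her, contradicting~\eqref{eq:coarse}.

So neither agent has fallback type. By Lemma~\ref{lem:charity}(i) and~\eqref{eq:coarse}, each has utility at least $\rho-2k=\ell-37k$. Her gates and counter are together worth less than $10k+1$, so she holds at least $\ell-47k$ goods of $U$. Now apply Lemma~\ref{lem:overlap}.
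\end{proof}

\subsection{Hiding the Path}

Given weights $w$, sort $U$ by nondecreasing weight, breaking ties in a fixed way, and let $B_d$ consist of the first $d$ goods. Call a region $R$ \emph{typical for $w$} if $|R\cap B_d|\ge d/16$ for all $d$ with $a\le d\le4b$. A typical region contains many light goods, and we show that a decoy can then match it.

\begin{lemma}
\label{lem:dominate}
If $R$ is typical for $w$ and $S\subseteq R$ has $\ell$ goods, then $w(P)\ge w(S)$ for some decoy $P$.
\end{lemma}

\begin{proof}
The set $B_a$ meets at most $a$ blocks, so in each cell we can fix $2a$ blocks that avoid $B_a$. Choose one of the $64$ vertices uniformly at random, and let $W$ be the core formed by the fixed blocks in its incident cells. Then $W\cap B_a=\varnothing$, and each good lies in $W$ with probability at most $1/32$.

Let $h=\ell-b/12$, and let the decoy $P$ consist of $W$ and the last $h$ goods of $U\setminus W$ in the sorted order. Then $P$ contains the last $h$ goods of $U$, and $P\setminus W$ lies among the last $\ell$ goods of $U$. We claim that the sets $H_d=U\setminus B_d$ satisfy
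\begin{equation}
\label{eq:levels}
\mathbb{E}\,|P\cap H_d|\ge|S\cap H_d|\qquad\text{for }0\le d<4b.
\end{equation}
If $d\le4b-\ell$, then $P\setminus W\subseteq H_d$, so $|P\cap H_d|=\ell-|W\cap B_d|$. For $d\le a$, this equals $\ell=|S|$. For $a<d\le4b-\ell$, we use $s=a/32\le d/32$ and typicality to obtain
\[
\mathbb{E}\,|P\cap H_d|\ge b-s-\frac{d}{32}\ge b-\frac{d}{16}\ge|R\cap H_d|\ge|S\cap H_d|.
\]
If $d>4b-\ell$, then $d>3b$, and typicality gives $|S\cap H_d|\le13b/16\le h$. Hence $|P\cap H_d|\ge\min\{h,|H_d|\}\ge|S\cap H_d|$. This proves~\eqref{eq:levels}.

On $U$, the vector $w$ is a nonnegative combination of the indicator vectors of the sets $H_d$. Therefore $\mathbb{E}\,w(P)\ge w(S)$, and some outcome of $P$ is as required.
\end{proof}

We next define the oracles. For $r\in[L]$, let $\F_i^r$ be the family obtained by listing only the path bundles of steps at most $r$, along with all fallback and decoy bundles. Given $w$, let $r'\le r$ be least such that $\F_i^{r'}$ contains a maximum-weight member of $\F_i^r$. Let $\cK_i^r(w)$ be the first such member of $\F_i^{r'}$ in a fixed order on the subsets of $M$. Our instance uses the exact oracles $\cK_i^L$. Observe that $\cK_i^r$ depends on no region beyond $R_r$, and that $\cK_i^r(w)=\cK_i^L(w)$ whenever $\F_i^r$ and $\F_i$ have the same maximum weight.

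Say that an output $(A_1,A_2)$ \emph{reveals $R_L$} if $A_2\cap U$ is a subset of $R_L$ with at least $b/2$ goods. Since $L$ is even, every allocation at position $L-1$ reveals $R_L$.

\begin{lemma}
\label{lem:hiding}
A deterministic algorithm that makes at most $L/4$ queries reveals $R_L$ with probability at most $bL^2e^{-s/2}+2^{-b/2}$ over the choice of the regions.
\end{lemma}

\begin{proof}
We may assume that all queries are linear optimization queries, since one of these simulates a membership query. View the algorithm as a decision tree of depth at most $L/4$. Consider the \emph{ideal run}, in which the $q$-th query, say $w_q$ for agent $i$, is answered by $\cK_i^{2q+1}$ instead of $\cK_i^L$.

In this run, $w_q$ is determined by $R_0,\dots,R_{2q-1}$. For $t\ge2q+2$, Lemma~\ref{lem:random} and a union bound over $d$ therefore show that $R_t$ fails to be typical for $w_q$ with probability at most $4be^{-a/64}=4be^{-s/2}$. The probability of a failure for some pair $(q,t)$ is at most $bL^2e^{-s/2}$.

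Suppose that there is no failure. In any path bundle of step $t\ge2q+2$, Lemma~\ref{lem:dominate} lets us replace the goods of $U$ by a decoy without decreasing the weight under $w_q$. The result is a decoy bundle of the same agent, so it lies in $\F_i^{2q+1}$. Hence $\cK_i^{2q+1}(w_q)=\cK_i^L(w_q)$ for every $q$, and the actual run coincides with the ideal run.

The output of the ideal run is determined by $R_0,\dots,R_{L-1}$, because $L/2+1\le L-1$. Given these regions, a fixed set of at least $b/2$ goods lies in $R_L$ with probability at most $2^{-b/2}$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:fefx}}

Since $L^2=2^{s/2}$, the failure probabilities in Lemmas~\ref{lem:random} and~\ref{lem:hiding} tend to zero as $s$ grows. Suppose that, for separated regions, every correct output is at position $L-1$. An algorithm with at most $L/4$ queries then succeeds with probability $o(1)$ over the regions, for each fixing of its random bits. By averaging, it succeeds with probability $o(1)$ on some fixed instance. As $L/4=2^{\Omega(m)}$, it remains to verify this supposition for the two theorems.

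\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the valuations of Lemma~\ref{lem:position}. A correct output is FEF$k$, so it is at some position $t$. Suppose that $t\le L-2$. The agent $i$ with step $t$ has $u_i\le\ell+10k+t/(2L)$. By Lemma~\ref{lem:charity}(iv), after any $k$ goods are deleted from the charity, it still contains $\ell$ goods of $R_{t+2}$, $10k$ gates of $G_i$, and a counter good of every digit. So it contains a path bundle of step $t+2$ that is worth $\ell+10k+(t+2)/(2L)>u_i$. This contradicts strong FEF$k$ towards the charity. Hence $t=L-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fefx}]
Use the same families with $k=1$, and let $\xi=1/(160L)$. The common valuation $v$ gives the value $1$ to each good of $U$, the value $1/40$ to each gate, the value $(\ell-41/80)/\rho$ to each good of $O_1\cup O_2$, and the value $2^p\xi$ to each counter good of digit $p$. A counter is worth at most $1/80-\xi$. A fallback bundle is worth $\ell+1/80$, a path bundle at least $\ell+1/4$, and every feasible bundle less than $\ell+1$.

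Let $\eta=\xi/(\ell+1)$, so that $\eta=2^{-\Theta(m)}$ and $L/4=\Omega(1/(\eta m))$. In a $(1-\eta)$-FEFx allocation,
\begin{equation}
\label{eq:fine}
u_i>v(T)-\xi\quad\text{for each agent $i$ and each $T\in\F_i$ that is a proper subset of a target of $i$.}
\end{equation}
The charity contains two counter goods of the same digit, so all its feasible subsets are proper.

By Lemma~\ref{lem:charity}(i) and~\eqref{eq:fine}, each agent has utility greater than $\ell-42/80$. If she does not have fallback type, her gates and counter are worth less than $21/80$, so she holds exactly $\ell$ goods of $U$.

We again exclude the fallback type. Lemma~\ref{lem:charity}(ii) cannot apply, because $\ell+1/4-\xi>\ell+1/80$. If $i$ has decoy type and $j$ has fallback type, then Lemma~\ref{lem:charity}(iii) gives $u_i>\ell+1/80-\xi$. So $A_i$ contains a gate, and $u_j\le\ell+1/80-1/40=\ell-1/80$. But $A_i\cap U$ is then a proper subset of $A_i$ that is feasible for $j$ and worth $\ell$, contradicting~\eqref{eq:fine}.

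By Lemma~\ref{lem:overlap}, the allocation is at some position $t$. If $t\le L-2$, the agent with step $t$ has utility at most $\ell+1/4+t\xi$, while by Lemma~\ref{lem:charity}(iv) the charity contains a bundle that is feasible for her and worth $\ell+1/4+(t+2)\xi$. This contradicts~\eqref{eq:fine}, so $t=L-1$.
\end{proof}

\section{From One Agent to Many}
\label{sec:onegood}

For one agent, the answer $K_1(M)$ of an optimization oracle up to $k$ goods is an FEF$k$ allocation. The next two theorems show that further agents cost exactly one more good.

\begin{theorem}
\label{thm:plusone}
Let $k\ge0$, and suppose that each of $n$ agents has an additive valuation and a hereditary family with an optimization oracle up to $k$ goods. Then an FEF$(k+1)$ allocation can be computed with $O(n^2m^3)$ oracle calls and a number of arithmetic operations polynomial in $n$ and $m$.
\end{theorem}

\begin{theorem}
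\label{thm:tight}
Let $k\ge1$ be a constant. Suppose that two agents have additive valuations and hereditary families, accessed through membership oracles and linear optimization oracles up to $k$ goods. For arbitrarily large $m$, every randomized algorithm that computes an FEF$k$ allocation with probability at least $2/3$ makes $2^{\Omega(m)}$ queries on some such instance.
\end{theorem}

\subsection{The Algorithm}

Sort the values of agent $i$ for the $m$ goods, and call every sum of consecutive entries of this list a \emph{breakpoint} of $i$. There are at most $m(m+1)/2$ breakpoints. We use the following fact; see also \citet[Lemma~4.2]{hu2026}.

\begin{lemma}[{\citealp[Lemma~3.6]{lim2026}}]
\label{lem:window}
For every set $Y$ of at least two goods, agent $i$ has a breakpoint $p$ with $v_i(Y)-\max_{g\in Y}v_i(g)\le p\le v_i(Y)-\min_{g\in Y}v_i(g)$.
\end{lemma}

Let $\lfloor x\rfloor_i$ be the largest breakpoint of $i$ that is at most $x$, or $0$ if there is none. We say that $i$ \emph{claims} a set $D$ if $\lfloor v_i(K_i(D))\rfloor_i>u_i$. Algorithm~\ref{alg:plusone} repeatedly hands out a claimed part of the charity, after shrinking it as in \citet{chaudhury2021}.

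\begin{algorithm}[t]
\caption{FEF$(k+1)$ from optimization up to $k$ goods}
\label{alg:plusone}
\begin{algorithmic}[1]
\State start with all bundles empty and $C\gets M$
\While{some agent $r$ claims $C$}
  \State $T\gets K_r(C)$
  \For{each pair of a good $g$ and an agent $i$}
    \If{$g\in T$ and $i$ claims $T-g$}
      \State $T\gets K_i(T-g)$ and $r\gets i$
    \EndIf
  \EndFor
  \State $C\gets(C\setminus T)\cup A_r$ and $A_r\gets T$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:plusone}]
In each iteration, the recipient $r$ obtains a feasible set $T$ with $u_r<p\le v_r(T)$ for one of her breakpoints $p$. Utilities never decrease, so there are $O(nm^2)$ iterations. Each makes $O(nm)$ oracle calls.

If $i$ does not claim a set $D'$, then $u_i\ge\lfloor\OPT_i^k(D')\rfloor_i$. This inequality remains true when $D'$ shrinks or $u_i$ grows. If a good $g$ survives in $T$ until the end of the for-loop, then every agent declined to claim a superset of $T-g$. At termination, nobody claims $C$. Hence, in the final allocation, every target $D$ of every agent $i$ satisfies
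\[
u_i\ge\lfloor\OPT_i^k(D-g)\rfloor_i\qquad\text{for all }g\in D.
\]
Let $T\subseteq D$ be feasible for $i$. If $|T|\le k+1$, then $v_i^{-(k+1)}(T)=0$. Otherwise, let $Y$ be $T$ without its $k$ most valuable goods, and let $g$ be a least valuable good of $Y$. Then $\OPT_i^k(D-g)\ge v_i^{-k}(T-g)=v_i(Y)-v_i(g)$. For the breakpoint $p$ of Lemma~\ref{lem:window}, we obtain
\[
u_i\ge p\ge v_i(Y)-\max_{h\in Y}v_i(h)=v_i^{-(k+1)}(T).\qedhere
\]
\end{proof}

Say that a class of hereditary families \emph{allows duplication} if, from a member $\F$ and a set $D$ of goods, one can construct the following member in polynomial time. It has two copies of each good of $D$, and a set is feasible if it contains at most one copy of each good and the underlying goods form a set in $\F$. For example, intersections of a given number of matroids allow duplication, by adding parallel elements.

\begin{corollary}
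\label{cor:char}
Consider additive valuations and a class of hereditary families that allows duplication. If FEF$k$ allocations can be computed in polynomial time for one agent, then FEF$(k+1)$ allocations can be computed in polynomial time for any number of agents. In particular, the class has a polynomial-time FEF$k$ algorithm for some constant $k$ if and only if it has one for a single agent and some constant $k$.
\end{corollary}

\begin{proof}
Given $i$ and $D$, compute an FEF$k$ allocation for agent $i$ alone on the duplicated set. Its charity contains a copy of every good of $D$, so her bundle is worth at least $\OPT_i^k(D)$. This implements the oracle of Theorem~\ref{thm:plusone}.
\end{proof}

\subsection{The Additional Good Is Necessary}

We plant slightly larger bundles in the instance of Section~\ref{sec:lower}. An algorithm cannot find them, but they make FEF$k$ towards the charity as demanding as strong FEF$k$.

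\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Take the families $\F_i$ of Section~\ref{sec:construction} and the valuations of Lemma~\ref{lem:position}. For each $t\in[L]$, choose independently a uniformly random set $Z_t\subseteq R_t$ of $\ell+k$ goods. Let $\F_i^+\supseteq\F_i$ be the hereditary family in which a path bundle of step $t$ may also use all of $Z_t$ in place of its $\ell$ goods of $R_t$. Deleting at most $k$ goods turns any member of $\F_i^+$ into a member of $\F_i$. Hence $\cK_i^L$ is a linear optimization oracle up to $k$ goods for $\F_i^+$, and we use it as such.

Fix the random bits of an algorithm with at most $L/4$ queries. Consider its \emph{base run}, in which membership queries are answered according to $\F_i$ rather than $\F_i^+$. Given the regions, this run does not depend on the sets $Z_t$.

A set $S$ lies in $\F_i^+\setminus\F_i$ only if $|S\cap U|>\ell$ and $S\cap U\subseteq Z_t$ for some $t$. For fixed $S$ and $t$, this requires the uniformly random $(s-k)$-subset $R_t\setminus Z_t$ of $R_t$ to lie in a fixed set of fewer than $s$ goods. That has probability at most $(s/b)^{s-k}\le2^{-s}$. Apply a union bound over all $t$ and over the membership queries and the two output bundles of the base run. Except with probability $L^22^{-s}=o(1)$, none of these sets lies in the corresponding difference $\F_i^+\setminus\F_i$. In that case the actual run equals the base run, and a correct output is also an allocation for $\F_1,\F_2$.

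Suppose in addition that the regions are separated. A correct output satisfies~\eqref{eq:coarse}, so it is at some position $t$ by Lemma~\ref{lem:position}. Suppose that $t\le L-2$, and let $i$ be the agent with step $t$. By Lemma~\ref{lem:charity}(iv), the charity contains a set $T\in\F_i^+$ consisting of $Z_{t+2}$, $10k$ gates of $G_i$, and a counter of level $t+2$. No good of $T$ is worth more than $1$ to her, so
\[
v_i^{-k}(T)\ge\ell+10k+\frac{t+2}{2L}>u_i,
\]
contradicting FEF$k$. Hence $t=L-1$, and the base run reveals $R_L$. By Lemmas~\ref{lem:random} and~\ref{lem:hiding}, the algorithm succeeds with probability $o(1)$ over the instance. Averaging over its random bits completes the proof.
\end{proof}

\section{FEFx under Nested Constraints}
\label{sec:nested}

In Theorem~\ref{thm:fefx}, each agent has feasible bundles that the other does not. We now show that this is essential. In this section, all agents share a valuation $v$ that is monotone, with $v(\varnothing)=0$, and is accessed through value queries. We keep the notation $\OPT_i(D)$ for the largest value of a subset of $D$ in $\F_i$, and an exact optimization oracle returns such a subset $K_i(D)$.

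\begin{theorem}
\label{thm:nested}
Suppose that the agents share a monotone valuation and have hereditary families $\F_1\subseteq\F_2\subseteq\dots\subseteq\F_n$ with exact optimization oracles. Then an FEFx allocation with $u_i\ge\OPT_i(C)$ for all $i$ can be computed with $O(nm)$ oracle calls and $O(nm^2)$ value queries.
\end{theorem}

Algorithm~\ref{alg:nested} inserts the agents in order. Unlike Algorithm~\ref{alg:plusone}, it lets utilities decrease: goods are returned to the charity one at a time until the newcomer can be served from it. Because the last returned good is the one that makes this possible, taking a bundle also leaves the charity unenvied. We write $\sigma(S)=\max_{g\in S}v(S-g)$, with $\sigma(\varnothing)=0$.

\begin{algorithm}[t]
\caption{FEFx for a common valuation and nested families}
\label{alg:nested}
\begin{algorithmic}[1]
\State $C\gets M$
\For{$r=1,\dots,n$}
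  \State $\tau\gets\infty$
  \While{$\sigma(A_j)>v(K_r(C))$ for some $j<r$} \label{line:release}
    \State choose $j<r$ and $g\in A_j$ maximizing $v(A_j-g)$
    \State $\tau\gets v(A_j-g)$, and move $g$ from $A_j$ to $C$
  \EndWhile
  \State $A_r\gets K_r(C)$
  \While{$v(A_r-g)>\tau$ for some $g\in A_r$} \label{line:trim}
    \State $A_r\gets A_r-g$
  \EndWhile
  \State $C\gets C\setminus A_r$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}
In each round, each of the two while-loops removes at most $m$ goods. A removal costs at most one oracle call and $O(m)$ value queries, since only one bundle changes. This gives the stated bounds. All bundles remain feasible by heredity.

We show that after round $r$ there are numbers $\theta_1,\dots,\theta_r$ such that every $i\le r$ satisfies
\begin{equation}
\label{eq:invariant}
\sigma(A_i)\le\theta_i\le v(A_i)\qquad\text{and}\qquad\OPT_i\Big(M\setminus\bigcup_{j\le r:\ \theta_j\le\theta_i}A_j\Big)\le\theta_i.
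\end{equation}
Assume this for $r-1$. Let $C^\circ$ be the charity when the loop in line~\ref{line:release} ends, let $\tau$ have its final value, and put $\theta=\min\{\tau,\OPT_r(C^\circ)\}$.

By monotonicity, the successive values of $\tau$ do not increase, and after each removal all bundles satisfy $\sigma(A_j)\le\tau$. Together with the stopping condition, this gives $\sigma(A_j)\le\theta$ for all $j<r$. An agent $j$ who lost a good in this round still has $v(A_j)\ge\tau\ge\theta$. She also has $\theta_j\ge\theta$, since her bundle satisfied $\tau\le\sigma(A_j)\le\theta_j$ before its first removal.

We next claim that, at the end of the round,
\[
\sigma(A_r)\le\theta\le v(A_r)\qquad\text{and}\qquad\OPT_r(C)\le\theta.
\]
If $\OPT_r(C^\circ)\le\tau$, then line~\ref{line:trim} removes nothing and $v(A_r)=\OPT_r(C^\circ)=\theta$, so the claim follows from monotonicity. Otherwise $\theta=\tau$, and line~\ref{line:trim} ends with $\sigma(A_r)\le\tau<v(A_r)$. Let $g^*$ be the last good moved to the charity. Just before it was moved, the loop condition gave $\OPT_r(C^\circ-g^*)<\tau$. Since $A_r\subseteq C^\circ$ is feasible for $r$ and worth more than $\tau$, it contains $g^*$. Hence $C\subseteq C^\circ-g^*$, and the claim follows.

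Now set $\theta_r=\theta$, and replace $\theta_i$ by $\min\{\theta_i,\theta\}$ for each $i<r$. The first part of~\eqref{eq:invariant} holds by the preceding two paragraphs. For the second part, suppose first that $\theta_i<\theta$. The agents $j$ with $\theta_j\le\theta_i$ are the same as before, and none of them lost a good, so the inequality is unchanged. If $\theta_i=\theta$, the set in~\eqref{eq:invariant} is $C$, and $\F_i\subseteq\F_r$ gives $\OPT_i(C)\le\OPT_r(C)\le\theta$.

Finally, consider~\eqref{eq:invariant} for $r=n$ and any agent $i$. If $\theta_j\le\theta_i$, then every proper subset of $A_j$ is worth at most $\theta_j\le u_i$. All remaining bundles, and the charity, lie in the set in~\eqref{eq:invariant}, so their subsets in $\F_i$ are worth at most $\theta_i\le u_i$.
\end{proof}

\begin{corollary}
\label{cor:nested}
For agents with identical valuations, an FEFx allocation in which nobody envies a feasible subset of the charity can be computed
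\begin{enumerate}
\item[(i)] with $O(nm^2)$ value queries, if the valuation is monotone and there are no constraints;
\item[(ii)] with $O(nm^2B)$ arithmetic operations, if the valuation is additive, the goods have common positive integer sizes, and the agents have possibly different integer budgets of at most $B\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $K_i(D)=D$. For (ii), order the agents by budget and implement the oracle by the $O(mB)$ dynamic program for the knapsack problem.
\end{proof}

The bound in (ii) does not depend on the values. It cannot be made polynomial in $\log B$ and the rest of the input length unless $\mathrm{P}=\mathrm{NP}$, by \citet[Theorem~4.1]{lim2026}.

\section{Conclusion}

We have shown that, under hereditary constraints given by oracles, fair division does not reduce to optimization for individual agents. For two agents with additive valuations, exact linear optimization leaves strong FEF1 and FEFx exponentially hard, and optimization up to $k$ goods leaves FEF$k$ exponentially hard. Polynomially many queries suffice if one more good may be discarded in the FEF$k$ comparison, or if the oracles are exact, the valuations are identical, and the families are nested.

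Our lower bounds concern query complexity, and the families that we construct are neither matroids nor knapsack constraints. In particular, we have not determined whether FEFx allocations can be computed in polynomial time under matroid constraints. Theorem~\ref{thm:fefx} shows only that such an algorithm must use more about matroids than heredity and efficient optimization. It would be interesting to know whether the obstacle found here appears in a familiar class with efficient optimization, such as intersections of two matroids or generalized assignment constraints with small sizes. We also leave open the case of nested families with different additive valuations, which includes EFX with an unenvied charity in the absence of constraints.

\end{document}
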